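# Restarted simultaneous algorithms for the split equality fixed-point problem without demiclosedness: the exact number of runs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study consistent split equality fixed-point problems for demicontractive mappings in separable real Hilbert spaces, with no demiclosedness or continuity assumption. The mappings are accessed through their values, and one infinite sequence of evaluations is called a run. A restarted simultaneous algorithm reaches the minimum-norm solution after countably many runs. We bound their number by an ordinal rank of the fixed point sets and an ordinal index of the mappings. For every pair of fixed point sets prescribed up to translation, and every positive bound on the index, this number is optimal in the worst case, even among randomized methods. In particular, the worst case requires exactly $d$ runs in dimension $d$ and has no countable bound in infinite dimension. One convergent algorithm serves all quasi-nonexpansive mappings whose fixed point set is a translate of $S$ if and only if $S$ has an interior point or is a hyperplane. When both fixed point sets have interior points, a normalized variant of the algorithm of Wang and Kim converges strongly.

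*Keywords:* Split equality fixed-point problem, demicontractive mapping, demiclosedness, strong convergence, transfinite iteration, lower bound.

*2020 MSC:* 47H09, 47H10, 47J26, 52A07, 90C25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split feasibility problem of Censor and Elfving [4] asks for a point of one convex set whose image under $A$ lies in another. Censor and Segal [5] replaced the two sets by fixed point sets. Moudafi [12] added the second operator and obtained the split equality fixed-point problem (SEFP) for mappings $U:H_1\to H_1$ and $T:H_2\to H_2$:

$$\text{find } x\in F(U),\ y\in F(T)\ \text{ such that }\ Ax=By. \tag{1.1}$$

We always assume that its solution set $\Omega$ is nonempty.

Moudafi and Al-Shemas [13] proved weak convergence of a scheme that updates $x$ and $y$ simultaneously. For demicontractive $U$ and $T$, Wang and Kim [16] proposed the damped scheme

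$$
\begin{cases}
w_k=(1-t_k)\big(x_k-\gamma_kA^*(Ax_k-By_k)\big), & x_{k+1}=\alpha_kw_k+(1-\alpha_k)Uw_k,\\
w'_k=(1-t_k)\big(y_k+\gamma_kB^*(Ax_k-By_k)\big), & y_{k+1}=\beta_kw'_k+(1-\beta_k)Tw'_k.
\end{cases}\tag{1.2}
$$

They proved strong convergence to the minimum-norm solution $z^*=P_\Omega(0)$. Their theorem needs neither compactness nor conditions on the fixed point sets, but it assumes that $I-U$ and $I-T$ are demiclosed at the origin. They also showed that demiclosedness can fail for a quasi-nonexpansive mapping of an interval [16, Example 2.11].

Two partial remedies are known. Bauschke, Chen and Wang [1] showed that a version of the shrinking projection method [15] needs only *fixed-point closedness*: $x_k\to x$ and $x_k-Ux_k\to0$ imply $x=Ux$. The example in [16] violates this condition too. Alternatively, methods whose steps do not shrink with the residual reach a fixed point in finitely many iterations under Slater-type conditions [2, 9].

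This leaves the question of whether (1.1) can be solved when the mappings are merely demicontractive. We show that in general no convergent algorithm exists, even in the plane. The problem can nevertheless always be solved if the algorithm is restarted with the information gathered in its earlier runs, and we determine how many runs are needed.

To each nonempty closed convex set $S$ we attach a rank $\rho(S)$. If $S$ has finite codimension $c$ and nonempty relative interior, the rank is $c$ for affine $S$ and $c+1$ for nonaffine $S$. Otherwise it is the first uncountable ordinal. To each mapping we attach an index $\delta(U)$, which is at most $1$ exactly when $U$ is fixed-point closed. For separable $H_1,H_2$ and known demicontractivity constants, we prove the following.

* A restarted simultaneous algorithm always reaches $z^*$ after countably many runs. Their number is at most
$$\max\big\{\min\{\rho(F(U)),\delta(U)\},\ \min\{\rho(F(T)),\delta(T)\}\big\}$$
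(Theorem 3.2).
* Prescribe any two fixed point sets up to translation, and any positive bound on the indices. In the worst case over the mappings and operators, no deterministic or randomized method finds a solution in fewer runs than this bound (Theorems 3.5 and 3.6).
* For given $A$ and $B$ and arbitrary demicontractive mappings, the exact number of runs is $\max\{\dim A^{-1}(\operatorname{ran}B),\dim B^{-1}(\operatorname{ran}A)\}$ if this is finite. Otherwise no countable number suffices for all problems (Theorem 3.8).

For fixed point sets of finite rank we also give an explicit scheme. Write $[w]=w/\|w\|$ for $w\neq0$ and $[0]=0$. Given closed affine subspaces $M\supset F(U)$ and $N\supset F(T)$, initially the whole spaces, let

$$
\begin{cases}
x_1\in M,\quad y_1\in N,\\
u_k=P_M(x_k+s_ka_k),\quad g_k=[u_k-P_MUu_k],\\
x_{k+1}=P_M\big((1-t_k)x_k-\gamma_kA^*(Ax_k-By_k)\big)-s_kg_k,\\
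v_k=P_N(y_k+s_kb_k),\quad h_k=[v_k-P_NTv_k],\\
y_{k+1}=P_N\big((1-t_k)y_k+\gamma_kB^*(Ax_k-By_k)\big)-s_kh_k,
\end{cases}\tag{1.3}
$$

where $a_k,b_k$ are prescribed vectors of norm at most one. If both fixed point sets have interior points, the first run converges strongly to $z^*$, even when no solution is interior to either set. If they have finite rank and codimension at most $c$, run number $c+1$ does so (Theorem 3.1).

A restart uses the whole preceding run. Our results therefore concern solvability in the limit, and we make no claim about rates.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $\mathbb N$ is the set of positive integers, and $\omega_1$ is the first uncountable ordinal. Finite ordinals count as countable. We write $P_S$ for the metric projection onto $S$ and $\operatorname{aff}S$ for the *closed* affine hull of $S$. A *ball of* an affine subspace $M$ is the intersection of $M$ with a closed ball of positive radius centered in $M$.

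**Definition 2.1.** Let $\mu<1$. A mapping $U:H\to H$ with fixed point set $F(U)\ne\emptyset$ is *$\mu$-demicontractive* if $\|Ux-q\|^2\le\|x-q\|^2+\mu\|x-Ux\|^2$ for all $x\in H$ and $q\in F(U)$. Equivalently,

$$\langle x-Ux,x-q\rangle\ge\tfrac{1-\mu}{2}\|x-Ux\|^2. \tag{2.1}$$

The cases $\mu=0$ and $\mu=-1$ are called *quasi-nonexpansive* and *firmly quasi-nonexpansive*.

By (2.1), the set

$$\Pi_U(u)=\Big\{w\in H:\langle u-Uu,u-w\rangle\ge\tfrac{1-\mu}{2}\|u-Uu\|^2\Big\}$$

contains $F(U)$. It contains $u$ only if $u\in F(U)$. Hence $F(U)=\bigcap_u\Pi_U(u)$ is closed and convex.

**Definition 2.2.** Let $S\subset H$ be nonempty, closed and convex. If $\operatorname{aff}S$ has finite codimension $c$ and $S$ contains a ball of $\operatorname{aff}S$, the *rank* of $S$ is

$$\rho(S)=\begin{cases}c,&S=\operatorname{aff}S,\\ c+1,&S\ne\operatorname{aff}S.\end{cases}$$

In all other cases $\rho(S)=\omega_1$.

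Thus $\rho(S)\le1$ if and only if $S$ has an interior point or is a hyperplane. In $\mathbb R^d$ we always have $\rho(S)\le d$, with equality for points and segments. The positive cone of $L^2(0,1)$ has rank $\omega_1$.

The next definition is modeled on the ordinal ranks of Baire class one functions [7].

**Definition 2.3.** For a demicontractive mapping $U$, put $D_0=H$ and

$$D_{\xi+1}=\{x:\text{ there are }x_k\in D_\xi\text{ with }x_k\to x\text{ and }x_k-Ux_k\to0\},$$

and take intersections at limit ordinals. These sets are closed, decrease, and contain $F(U)$. The *index* $\delta(U)$ is the least countable $\xi$ with $D_\xi=F(U)$, or $\omega_1$ if there is none.

We have $\delta(U)\le1$ exactly when $U$ is fixed-point closed. This holds, in particular, if $I-U$ is demiclosed at the origin.

**Example 2.4.** On $\mathbb R$, let $Ux=(x+1)/2$ for $x<1$ and $Ux=\max\{x,2\}$ for $x\ge1$. Then $U$ is firmly quasi-nonexpansive, $F(U)=[2,\infty)$ and $D_1=\{1\}\cup F(U)$. So $\delta(U)=2$ and $\rho(F(U))=1$. With $A=B=0$ and $x_0=0$, the iterates $x_k$ of (1.2) stay in $[0,1)$ and never approach $F(U)$.

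**Definition 2.5.** Let $H_1,H_2$ be separable and let $\alpha$ be a countable ordinal. A *method with $\alpha$ runs* makes one query for each pair $(\xi,k)$ with $\xi<\alpha$ and $k\in\mathbb N$, in lexicographic order. A query is a point $(u,v)\in H_1\times H_2$, and its answer is $(Uu,Tv)$. Each query is a function of the earlier answers, and the output is a function of all the answers.

These functions are arbitrary. They may depend on $A$, $B$ and the class of problems considered. In a *randomized* method they also depend on a random seed, and they must be jointly measurable in the seed and the answers. Methods for a single mapping are defined in the same way.

Any iterative algorithm that makes finitely many evaluations per step, with its weak or strong limit as output, is a method with one run.

We need the following lemmas.

**Lemma 2.6** ([17]). *Let $\Gamma_k\ge0$ satisfy $\Gamma_{k+1}\le(1-\lambda_k)\Gamma_k+\lambda_k\eta_k$, where $\lambda_k\in(0,1)$, $\lambda_k\to0$, $\sum\lambda_k=\infty$ and $\limsup\eta_k\le0$. Then $\Gamma_k\to0$.*

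**Lemma 2.7.** *Let $U$ be $\mu$-demicontractive and let $M$ be a closed affine subspace meeting $F(U)$. Then $P_MU:M\to M$ is $\mu$-demicontractive, with fixed point set $F(U)\cap M$.*

*Proof.* For $x\in M$ and $q\in F(U)\cap M$,

$$\langle x-P_MUx,x-q\rangle=\langle x-Ux,x-q\rangle\ge\tfrac{1-\mu}2\|x-Ux\|^2\ge\tfrac{1-\mu}2\|x-P_MUx\|^2.$$

The first inequality also shows that $x=P_MUx$ implies $x=Ux$. □

**Lemma 2.8** (compare [1]). *Let $(\Omega_i)$ be a decreasing family of closed convex sets, indexed by a limit ordinal, with nonempty intersection $\Omega_\infty$. Then $P_{\Omega_i}(0)\to P_{\Omega_\infty}(0)$ strongly.*

*Proof.* The points $z_i=P_{\Omega_i}(0)$ satisfy $\|z_i\|\le\|P_{\Omega_\infty}(0)\|$ and $\|z_j-z_i\|^2\le\|z_j\|^2-\|z_i\|^2$ for $i<j$. So they converge. The limit lies in $\Omega_\infty$ and has norm at most $\|P_{\Omega_\infty}(0)\|$. □

**Lemma 2.9.** *Let $S\subset H$ be nonempty, closed and convex.*

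(i) *If $\rho(S)$ is finite, every convex set $K\supset S$ contains a ball of $\operatorname{aff}K$.*

(ii) *If $\rho(S)=\omega_1$ and $0\in S$, there are unit vectors $w_1,w_2,\dots$ such that*

$$\sup_{f\in S}\langle w_j,f\rangle\le2^{-j},\qquad|\langle w_i,w_j\rangle|\le2^{-j}\quad(i<j), \tag{2.2}$$

$$\sum_j\langle w_j,x\rangle^2\le2\|x\|^2\quad(x\in H). \tag{2.3}$$

*Proof.* (i) Translate so that $0\in S$, and let $M=\operatorname{aff}S$. Since $M$ has finite codimension, $\operatorname{aff}K=M\oplus\operatorname{span}\{q_1,\dots,q_m\}$ with linearly independent $q_i\in K$. Consider the points $\frac12f+\sum\lambda_iq_i$, where $f$ is interior to $S$ in $M$, $\lambda_i>0$ and $\sum\lambda_i<\frac12$. They lie in $K$ and form a nonempty open subset of $\operatorname{aff}K$.

(ii) We first show that $S+P$ has empty interior whenever $P$ is the convex hull of a finite set. Suppose that $S+P$ contains a ball of radius $r$, and let $M=\operatorname{aff}S$. Projecting onto $M^\perp$ shows that $M^\perp$ is finite-dimensional. Projecting onto $M$ shows that $S+P_M(P)$ contains a ball of $M$ of radius $r$.

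Move each vertex of $P_M(P)$ by at most $r/2$ into $\operatorname{span}S$, and let $P'$ be the convex hull of the new points. A comparison of support functions shows that the closed convex set $S+P'$ contains a ball of $M$ of radius $r/2$. Since $\operatorname{span}S$ is the increasing union of the sets $t(S-S)$, $t>0$, the new points have the form $t(f_i-f_i')$, $1\le i\le m$, with $f_i,f_i'\in S$. Put $q=t\sum_if_i'$. By convexity $P'+q\subset tmS$, so

$$S+P'+q\subset(1+tm)S.$$

Thus $S$ contains a ball of $M$, which contradicts $\rho(S)=\omega_1$.

Given $w_1,\dots,w_{j-1}$, take $P=\operatorname{conv}\{0,\pm w_1,\dots,\pm w_{j-1}\}$. The closed convex set $S+P$ misses some point of norm at most $2^{-j}$. Separation gives a unit vector $w_j$ with $\langle w_j,\cdot\rangle\le2^{-j}$ on $S+P$. As $S+P$ contains both $S$ and $P$, this proves (2.2).

In row $j$ of the Gram matrix, the absolute values of the off-diagonal entries sum to at most $j2^{-j}\le\frac12$. So that matrix has norm at most $\frac32$, which gives (2.3). □

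## 3. Main results

Throughout this section, $U$ is $\mu$-demicontractive, $T$ is $\nu$-demicontractive, and $\Omega\neq\emptyset$. On $H_1\times H_2$ put $L(x,y)=Ax-By$ and $z^*=P_\Omega(0)$.

We begin with (1.3). Its parameters are positive, $(s_k)$ is nonincreasing, and

$$\sum_kt_k=\infty,\qquad\frac{t_k}{\gamma_k}\to0,\qquad\frac{\gamma_k}{s_k}\to0,\qquad\frac{s_k^2}{t_k}\to0. \tag{3.1}$$

These conditions imply $s_k\to0$ and $\sum s_k=\infty$. One choice is $t_k=k^{-1}$, $\gamma_k=k^{-5/6}$, $s_k=k^{-2/3}$. No knowledge of $\mu$, $\nu$, $\|A\|$ or $\|B\|$ is needed.

To *restart* (1.3) means to replace $M$ and $N$ by $\operatorname{aff}K$ and $\operatorname{aff}K'$, where

$$K=\{w\in M:\langle g_k,u_k-w\rangle\ge0\ \ \forall k\},\qquad K'=\{w\in N:\langle h_k,v_k-w\rangle\ge0\ \ \forall k\}.$$

In a separable space, fix a sequence $(e_j)_{j\ge1}$ in the unit ball with dense span. We call $(a_k)$ *sweeping* if $a_k=0$ for odd $k$, and $a_k=e_j$ whenever $k$ is an odd multiple of $2^j$.

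**Theorem 3.1.** *Let the parameters be as above.*

(i) *If $F(U)$ contains a ball of $M$ and $F(T)$ contains a ball of $N$, then the sequence $(x_k,y_k)$ generated by (1.3) converges strongly to $z^*$. Here the spaces are arbitrary, and $a_k=b_k=0$ is allowed.*

(ii) *Let $H_1,H_2$ be separable and let $(a_k),(b_k)$ be sweeping. Suppose that $F(U)$ and $F(T)$ have finite rank and codimension at most $c$. Start with $M=H_1$ and $N=H_2$, and restart after each run. Then run number $c+1$ converges strongly to $z^*$.*

*Proof.* The iterates stay in $M\times N$, and $\|u_k-x_k\|\le s_k$. By Lemma 2.7, $F(U)\subset K$, and $g_k=0$ if and only if $u_k\in F(U)$. The same statements hold for the second variable.

*Step 1: boundedness.* Put $z_k=(x_k,y_k)$ and $\Gamma_k=\|z_k-z^*\|^2$. Since $(g_k,h_k)$ is parallel to $M\times N$,

$$z_{k+1}=P_{M\times N}\big(z_k-t_kz_k-\gamma_kL^*Lz_k-s_k(g_k,h_k)\big).$$

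We have $\langle(g_k,h_k),z_k-z^*\rangle\ge-2s_k$, $Lz^*=0$, and $t_k,\gamma_k=O(s_k)$. Expanding the square gives, for some constant $C$,

$$\Gamma_{k+1}\le\Gamma_k-2t_k\langle z_k,z_k-z^*\rangle-2\gamma_k\|Lz_k\|^2+Cs_k^2(1+\Gamma_k).$$

Now $2\langle z_k,z_k-z^*\rangle=\Gamma_k+\|z_k\|^2-\|z^*\|^2$, and $Cs_k^2\le t_k/2<1$ for large $k$. For such $k$,

$$\Gamma_{k+1}\le\Big(1-\frac{t_k}2\Big)\Gamma_k+t_k\eta_k,\qquad
\eta_k=\|z^*\|^2-\|z_k\|^2-\frac{2\gamma_k}{t_k}\|Lz_k\|^2+\frac{Cs_k^2}{t_k}. \tag{3.2}$$

Since $\eta_k\le\|z^*\|^2+\frac12$, the sequence $(z_k)$ is bounded.

*Step 2: an estimate for balls in $K$.* By Step 1 and (3.1),

$$x_{k+1}=x_k-s_kg_k+d_k,\qquad\|d_k\|=o(s_k).$$

Suppose that $K$ contains the ball of $M$ with center $w$ and radius $r$. Then $w+rg_k\in K$, so $\langle g_k,x_k-w\rangle\ge r\|g_k\|-s_k$. Consequently

$$\|x_{k+1}-w\|^2\le\|x_k-w\|^2-2rs_k\|g_k\|+\varepsilon_ks_k, \tag{3.3}$$

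where $\varepsilon_k\to0$ uniformly for $w$ in bounded sets.

*Step 3: proof of (i).* Let $F(U)$ contain the ball of $M$ with center $a$ and radius $r$. By (3.3) and $\sum s_k=\infty$, we have $g_k=0$ infinitely often.

Fix $\lambda\in(0,1)$. For large $k$, let $j<k$ be the last index with $g_j=0$. Then $j\to\infty$ as $k\to\infty$. The point $w=(1-\lambda)u_j+\lambda a$ is the center of a ball of $M$ of radius $\lambda r$ contained in $F(U)$. Since $\|g_i\|=1$ for $j<i<k$, (3.3) gives, for large $k$,

$$\operatorname{dist}(x_k,F(U))\le\|x_k-w\|\le\|x_{j+1}-w\|\le\|d_j\|+s_j+\lambda\|u_j-a\|.$$

As $\lambda$ is arbitrary, $\operatorname{dist}(x_k,F(U))\to0$. Likewise $\operatorname{dist}(y_k,F(T))\to0$.

Suppose that $\eta_k\ge\eta>0$ along a subsequence. Then $Lz_k\to0$ along it. Any weak cluster point $z$ of that subsequence lies in $\Omega$ and satisfies $\|z\|^2\le\|z^*\|^2-\eta$, which is impossible. Hence $\limsup\eta_k\le0$, and (3.2) with Lemma 2.6 gives $z_k\to z^*$.

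*Step 4: proof of (ii).* We claim that $M\neq\operatorname{aff}F(U)$ implies $\operatorname{aff}K\ne M$. If instead $\operatorname{aff}K=M$, then $K$ contains a ball of $M$ by Lemma 2.9(i). Summing (3.3) gives

$$\sum_{k\le n}s_k\|g_k\|=o\Big(\sum_{k\le n}s_k\Big). \tag{3.4}$$

Choose $e\ne0$ parallel to $M$ such that $\langle e,\cdot\rangle$ is constant on $F(U)$, and choose $j$ with $\langle e,e_j\rangle\ne0$. Let $k$ be an odd multiple of $2^j$. If $g_k=g_{k+1}=0$, then

$$0=\langle e,u_{k+1}-u_k\rangle=\langle e,d_k\rangle-s_k\langle e,e_j\rangle,$$

which is false for large $k$. So every block of $m=2^{j+2}$ consecutive large indices contains one with $\|g_k\|=1$. Since $(s_k)$ is nonincreasing, the left side of (3.4) is at least $m^{-1}\sum_{k\le n}s_k-O(1)$. This contradiction proves the claim.

We always have $\operatorname{aff}F(U)\subset\operatorname{aff}K\subset M$. Hence $M=\operatorname{aff}F(U)$ after $c$ restarts, and likewise $N=\operatorname{aff}F(T)$. Part (i) applies to the next run. □

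For arbitrary fixed point sets we use a shrinking projection scheme with extra test points. Fix sequences $(p_k)$ in $H_1$ and $(p_k')$ in $H_2$, and put $C_0=H_1$, $Q_0=H_2$. Given $C_\alpha$ and $Q_\alpha$, the next run is

$$
\begin{cases}
C^1=C_\alpha,\quad Q^1=Q_\alpha,\\
(x^k,y^k)=P_{(C^k\times Q^k)\cap\ker L}(0),\\
C^{k+1}=C^k\cap\Pi_U(x^k)\cap\Pi_U(P_{C_\alpha}p_k),\\
Q^{k+1}=Q^k\cap\Pi_T(y^k)\cap\Pi_T(P_{Q_\alpha}p'_k).
\end{cases}\tag{3.5}
$$

It produces $C_{\alpha+1}=\bigcap_kC^k$ and $Q_{\alpha+1}=\bigcap_kQ^k$. At limit ordinals we take intersections. The output after $\alpha$ runs is

$$z_\alpha=P_{(C_\alpha\times Q_\alpha)\cap\ker L}(0).$$

**Theorem 3.2.** (i) *In arbitrary Hilbert spaces, the run (3.5) converges strongly to $z_{\alpha+1}$. At a limit ordinal $\alpha$, the earlier outputs converge strongly to $z_\alpha$. Moreover, $z_\alpha=z^*$ for some countable $\alpha$.*

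(ii) *Let $(p_k)$ and $(p'_k)$ be dense in $H_1$ and $H_2$. Then $C_\alpha=F(U)$ for every countable $\alpha\ge\min\{\rho(F(U)),\delta(U)\}$, and $Q_\alpha=F(T)$ for every countable $\alpha\ge\min\{\rho(F(T)),\delta(T)\}$. If both inequalities hold, then $z_\alpha=z^*$.*

*Proof.* (i) All the sets $(C^k\times Q^k)\cap\ker L$ are closed and convex and contain $\Omega$. So the scheme is well defined, and Lemma 2.8 gives both convergence statements.

If $z_\alpha\in\Omega$, then $z_\alpha=z^*$. Otherwise the first step of the next run removes $z_\alpha$, so $\|z_{\alpha+1}\|>\|z_\alpha\|$. The intervals $(\|z_\alpha\|,\|z_{\alpha+1}\|)$ are disjoint, so only countably many are nonempty.

(ii) We treat $U$. The test points $P_{C_\alpha}p_k$ are dense in $C_\alpha$.

First we show by induction that $C_\alpha\subset D_\alpha$. Only the successor step needs proof. Let $x\in C_{\alpha+1}$. For every test point $u$ of the run starting from $C_\alpha$, the relation $x\in\Pi_U(u)$ gives

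$$\tfrac{1-\mu}2\|u-Uu\|\le\|u-x\|.$$

These test points lie in $D_\alpha$ and come arbitrarily close to $x$, so $x\in D_{\alpha+1}$. It follows that $C_\alpha=F(U)$ for $\alpha\ge\delta(U)$.

Now let $F(U)$ have finite rank and codimension $c$. We claim that

$$C_{\alpha+1}\ne F(U)\quad\Longrightarrow\quad\operatorname{aff}C_{\alpha+1}\subsetneq\operatorname{aff}C_\alpha. \tag{3.6}$$

Suppose that the two hulls coincide. By Lemma 2.9(i), the interior $W$ of $C_{\alpha+1}$ in this common hull is nonempty, and hence dense in $C_{\alpha+1}$. The test points lying in $W$ are dense in $W$. Each of them satisfies $u\in\Pi_U(u)$ and is therefore fixed. Thus $C_{\alpha+1}=F(U)$, proving (3.6).

Every hull contains $\operatorname{aff}F(U)$, so there are at most $c$ strict inclusions. Hence $C_{c+1}=F(U)$. Finally, if $C_c\neq F(U)$, then (3.6) gives $\operatorname{aff}C_c=\operatorname{aff}F(U)$, which is impossible when $F(U)$ is affine. So $C_c=F(U)$ in the affine case. □

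**Remark 3.3.** Part (i) combines the argument of [1] with a classical transfinite argument (see [8]). Strong convergence in one run when both indices are at most $1$ is essentially due to [1]. Passing to successively smaller affine hulls is familiar from facial reduction [3] and from the ellipsoid method for lower-dimensional rational polyhedra [6].

The test points are essential for part (ii). Given a countable $\alpha$, choose a continuous, strictly increasing map $\xi\mapsto c_\xi$ from the ordinals $\xi\le\omega\cdot\alpha$ into $[0,1]$, with $c_0=0$. Let $Ux$ be the least $c_\xi>x$, or $x$ if there is none. Take $\mu=-1$ and $A=B=0$. Without test points, (3.5) visits each $c_\xi$ in turn and needs $\alpha$ runs, although $\rho(F(U))=1$.

We turn to lower bounds. As in the resisting-oracle arguments of [14], we build mappings whose values reveal little.

Let $H$ be separable and let $\mathcal W$ be a countable set of unit vectors. A *screen* is a random set

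$$Z(\theta)=\{x\in H:\langle w,x\rangle\le\varphi(w,\theta)\ \ \forall w\in\mathcal W\}$$

that contains each given point of $H$ with probability zero. Here $\theta$ ranges over a probability space, and each $\varphi(w,\cdot)$ is measurable with values in $\mathbb R\cup\{+\infty\}$. For example, a hyperplane $\{x:\langle e,x\rangle=\theta\}$, with $e$ a unit vector and $\theta$ uniform on an interval, is a screen.

The next lemma shows that each screen can occupy a method for a whole run.

**Lemma 3.4.** *Let $\alpha$ be countable, let $Z_\xi$ ($\xi<\alpha$) be screens, and fix a deterministic or randomized method with $\alpha$ runs for a single mapping. There are parameters $\theta=(\theta_\xi)_{\xi<\alpha}$ and a random point $X$, constant in the deterministic case, with the following property.*

*For every nonempty closed convex set $G\subset\bigcap_{\xi<\alpha}Z_\xi(\theta_\xi)$, there is a firmly quasi-nonexpansive Borel mapping $U$ with $F(U)=G$ and $\delta(U)\le\alpha+1$ on which the method outputs $X$ almost surely.*

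*Proof.* We may use one countable set $\mathcal W$ for all the screens. Enumerate $\mathcal W\times\mathbb N$. For given $\theta$ and $\xi\le\alpha$, put $E_\xi=\bigcap_{\eta<\xi}Z_\eta(\theta_\eta)$, with $E_0=H$.

*Step 1: the mappings.* For $x\notin E_\alpha$, let $\xi$ be the least index with $x\notin Z_\xi(\theta_\xi)$. Let $(w,n)$ be the first pair such that

$$\langle w,x\rangle>\varphi_\xi(w,\theta_\xi)+2^{-n}, \tag{3.7}$$

and set $Ux=x-2^{-n}w$. For $x\in E_\alpha$, set $Ux=P_Gx$.

This mapping is Borel, and $F(U)=G$. For $x\notin E_\alpha$ and $q\in G$, (3.7) gives

$$\langle x-Ux,x-q\rangle>4^{-n}=\|x-Ux\|^2.$$

Since $P_G$ is firmly quasi-nonexpansive, so is $U$.

We check by induction that $D_\xi\subset E_\xi$. Limit steps are immediate. Let $x\in E_\xi\setminus E_{\xi+1}$ use the pair $(w,n)$. All nearby points of $E_\xi$ also satisfy (3.7), so they use this pair or one of the finitely many before it. Their residuals are bounded away from zero, and hence $x\notin D_{\xi+1}$. This completes the induction. As $U$ is continuous on $E_\alpha$, we obtain $D_{\alpha+1}=G$.

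*Step 2: good parameters.* Let $U^\xi$ agree with $U$ outside $E_\xi$ and with the identity on $E_\xi$. It depends only on $(\theta_\eta)_{\eta<\xi}$, and not on $G$.

For a fixed seed, call $\theta$ *$\xi$-good* if the method, applied to $U^\xi$, makes no query in $E_\xi$ during its first $\xi$ runs. In that case, by induction on the queries, every mapping that agrees with $U^\xi$ outside $E_\xi$ produces the same first $\xi$ runs. This applies to $U$ and to each $U^\eta$ with $\eta\ge\xi$.

Every $\theta$ is $0$-good. If $\xi$ is a limit ordinal and $\theta$ is $\eta$-good for all $\eta<\xi$, the preceding observation shows that $\theta$ is $\xi$-good.

Now let $\xi<\alpha$, and fix the seed and $\xi$-good parameters $(\theta_\eta)_{\eta<\xi}$. Apply the method to $U^{\xi+1}$. Its first $\xi$ runs do not depend on $\theta_\xi$. In the next run, each query is determined by those runs and by finitely many further residuals. All residuals belong to the countable set

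$$\{0\}\cup\{2^{-n}w:n\in\mathbb N,\ w\in\mathcal W\}.$$

Hence all queries of this run lie in a countable set that does not depend on $\theta_\xi$. The screen $Z_\xi(\theta_\xi)$ almost surely misses that set. Thus almost every choice of $\theta_\xi$ makes the parameters $(\xi+1)$-good.

*Step 3: choice of $\theta$.* For a deterministic method, transfinite recursion now gives an $\alpha$-good $\theta$.

For a randomized method, draw the $\theta_\xi$ independently of each other and of the seed. The map $(x,\theta)\mapsto U^\xi x$ is measurable and there are countably many queries, so goodness is a measurable event. By Fubini's theorem and induction on $\xi\le\alpha$, the parameters are almost surely $\alpha$-good. Hence some $\theta$ is $\alpha$-good for almost every seed.

In both cases let $X$ be the output on $U^\alpha$. By Step 2, it is almost surely also the output on $U$, whatever $G$ is. □

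We next hide a translate of an arbitrary convex set behind any number of screens smaller than its rank. The random translation in Case II is related to Matoušková's theorem that closed convex sets with empty interior in a separable Hilbert space are Haar null [10]. Here we need many independent screens that all contain the same translate.

**Theorem 3.5.** *Let $H$ be separable, let $S\subset H$ be nonempty, closed and convex, and let $\alpha<\rho(S)$. For every method with $\alpha$ runs and every $\varepsilon\in(0,1)$, there is a firmly quasi-nonexpansive Borel mapping $U$ such that*

* *$F(U)$ is a translate of $S$ and $\delta(U)\le\alpha+1$;*
* *the output lies in $F(U)$ with probability less than $\varepsilon$.*

*In particular, a deterministic method fails on $U$.*

*Proof.* We may assume that $0\in S$.

*Case I: $\rho(S)$ is finite.* Let $M=\operatorname{aff}S$ have codimension $c$. Then $\alpha\le c$, so we can choose orthonormal vectors $e_\xi\in M^\perp$, $\xi<\alpha$.

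There is a unit vector $v$, orthogonal to all of them, with $h:=\sup_S\langle v,\cdot\rangle<\infty$. If $\alpha<c$, take $v\in M^\perp$. If $\alpha=c$, then $S\ne M$, and separation within $M$ provides $v$.

Apply Lemma 3.4 to the screens $\{x:\langle e_\xi,x\rangle=\theta_\xi\}$, with $\theta_\xi$ uniform on $[0,1]$. For every real $\tau$, the set

$$G=S+\sum_{\xi<\alpha}\theta_\xi e_\xi-\tau v$$

lies in all these screens. Moreover,

$$\Pr(X\in G)\le\Pr\big(\langle v,X\rangle\le h-\tau\big),$$

which is less than $\varepsilon$ for large $\tau$.

*Case II: $\rho(S)=\omega_1$.* Take $(w_j)$ from Lemma 2.9(ii). Partition $\mathbb N$ into infinite sets $J_\xi$, $\xi\le\alpha$. For each $n$, choose $j_n$ uniformly from $\{8^n,\dots,2\cdot8^n-1\}$, independently. Put $\theta_\xi=(j_n)_{n\in J_\xi}$ and

$$Z_\xi(\theta_\xi)=\{x:\langle w_{j_n},x\rangle\le-2^{-n-1}\ \ \forall n\in J_\xi\}.$$

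For fixed $x$, (2.3) shows that at most $2\cdot4^{n+1}\|x\|^2$ indices $j$ satisfy $\langle w_j,x\rangle\le-2^{-n-1}$. Hence

$$\Pr\big(x\in Z_\xi(\theta_\xi)\big)\le2^{3-n}\|x\|^2\qquad(n\in J_\xi).$$

Since $J_\xi$ is infinite, each $Z_\xi$ is a screen.

Put $p=-\sum_n2^{-n}w_{j_n}$. For $f\in S$ and any $n$, (2.2) and $j_n\ge n+2$ give

$$\langle w_{j_n},p+f\rangle\le-2^{-n}+2^{-j_n}\sum_{m\ne n}2^{-m}+2^{-j_n}\le-2^{-n-1}.$$

Thus $p+S\subset Z_\xi(\theta_\xi)$ for every $\xi\le\alpha$ and every choice of the parameters.

Apply Lemma 3.4 to the screens with $\xi<\alpha$. This fixes $(\theta_\xi)_{\xi<\alpha}$ and $X$, and leaves $\theta_\alpha$ free. Since $Z_\alpha$ is a screen, Fubini's theorem gives a value of $\theta_\alpha$ with $\Pr(X\in Z_\alpha(\theta_\alpha))=0$. Take $G=p+S$ for this value. □

The upper and lower bounds match.

**Theorem 3.6.** *Let $H_1,H_2$ be separable, and let $S\subset H_1$ and $S'\subset H_2$ be nonempty, closed and convex. Fix $\mu,\nu\in[-1,1)$ and an ordinal $\beta$ with $1\le\beta\le\omega_1$. Consider all consistent problems (1.1), with arbitrary $A$ and $B$, in which $F(U)$ and $F(T)$ are translates of $S$ and $S'$ and $\delta(U),\delta(T)\le\beta$. For a countable ordinal $\alpha$, the following are equivalent:*

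(a) $\alpha\ge\min\{\beta,\max\{\rho(S),\rho(S')\}\}$;

(b) *some deterministic method with $\alpha$ runs outputs $z^*$ on every such problem;*

(c) *for some $\varepsilon>0$, some deterministic or randomized method with $\alpha$ runs outputs a point of $\Omega$ with probability at least $\varepsilon$ on every such problem.*

*Proof.* Theorem 3.2 gives (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails. Then $\alpha+1\le\beta$ and, say, $\alpha<\rho(S)$. Take $A=B=0$ and $T=P_{S'}$. A method as in (c) becomes a method with $\alpha$ runs for $U$ alone, which contradicts Theorem 3.5. □

The case of one run identifies exactly which fixed point sets make demiclosedness unnecessary.

**Corollary 3.7.** *Let $S$ be a nonempty closed convex subset of a separable Hilbert space. Consider all quasi-nonexpansive mappings whose fixed point set is a translate of $S$. An algorithm that uses finitely many evaluations per step and converges to a fixed point of each of them exists if and only if $S$ has an interior point or is a hyperplane. This holds for weak and for strong convergence.*

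*Proof.* The condition says that $\rho(S)\le1$. If it holds, use the first run of (3.5) with dense test points, $A=B=0$ and $T=I$. Otherwise apply Theorem 3.5 with $\alpha=1$. □

Finally, we fix the operators and leave the mappings free.

**Theorem 3.8.** *Let $H_1,H_2$ be separable, and fix $A$, $B$ and $\mu,\nu\in[-1,1)$. Put*

$$V_1=A^{-1}(\operatorname{ran}B),\qquad V_2=B^{-1}(\operatorname{ran}A),\qquad d=\max\{\dim V_1,\dim V_2\}.$$

*If $d$ is finite, a deterministic method with $d$ runs outputs $z^*$ on every consistent problem (1.1). If $\alpha<d<\infty$, or if $d=\infty$ and $\alpha$ is any countable ordinal, then every method with $\alpha$ runs almost surely fails to output a solution on some consistent problem.*

*Proof.* We have $\Omega\subset V_1\times V_2$. If $d$ is finite, replace $U$ and $T$ by $P_{V_1}U$ on $V_1$ and $P_{V_2}T$ on $V_2$. By Lemma 2.7, this preserves demicontractivity and the solution set. Both ranks are now at most $d$, so Theorem 3.2 applies.

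For the second assertion, we may assume by symmetry that $V_1$ contains an orthonormal family $(e_\xi)_{\xi\le\alpha}$. Choose $f_\xi$ with $Ae_\xi=Bf_\xi$, and choose $r_\xi>0$ with $\sum_\xi r_\xi(1+\|f_\xi\|)<\infty$. Apply Lemma 3.4 to the screens $\{x:\langle e_\xi,x\rangle=\theta_\xi\}$, $\xi<\alpha$, with $\theta_\xi$ uniform on $[0,r_\xi]$.

Choose $\theta_\alpha\in[0,r_\alpha]$ so that $p=\sum_{\xi\le\alpha}\theta_\xi e_\xi$ satisfies $\Pr(X=p)=0$. Take $G=\{p\}$ and $T=I$. The problem is consistent because $Ap=B\sum_\xi\theta_\xi f_\xi$, and the first component of the output almost surely differs from $p$. □

**Remark 3.9.** These results bear on [16, Theorem 3.2] in two ways.

(i) Its demiclosedness hypothesis cannot simply be deleted once $d\ge2$, whatever algorithm replaces (1.2).

(ii) Its hypotheses lie in the first level of a strict hierarchy. In infinite-dimensional separable spaces, problems with indices at most $\beta$ require exactly $\beta$ runs in the worst case, for every countable $\beta\ge1$. This follows from Theorem 3.2 and from Theorem 3.6 with $S=\{0\}$.

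## 4. Applications

In this section all spaces are separable.

**(a) Split common fixed-point problem**

Take $H_3=H_2$ and $B=I$. Then (1.1) is the problem of [5]:

$$\text{find }x\in F(U)\ \text{ such that }\ Ax\in F(T). \tag{4.1}$$

Here $V_1=H_1$ and $V_2=\operatorname{ran}A$, so Theorem 3.8 gives the following result.

**Theorem 4.1.** *Fix $A$ and $\mu,\nu\in[-1,1)$. If $H_1$ is finite-dimensional, the least number of runs that solves all consistent problems (4.1) is $\dim H_1$, whatever $A$ and $H_2$ are. Otherwise each such problem is solved in countably many runs, but no countable bound serves them all.*

**(b) Split equality problem with separation rules**

For nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, consider the problem of [11]:

$$\text{find }x\in C,\ y\in Q\ \text{ such that }\ Ax=By. \tag{4.2}$$

Suppose that $C$ is known only through a *separation rule*. Given $x$, the rule either confirms that $x\in C$ or returns a closed half-space that contains $C$ but not $x$. Nothing is assumed about the depth of the cut.

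Let $Ux$ be the projection of $x$ onto that half-space, and let $Ux=x$ on $C$. Then $U$ is firmly quasi-nonexpansive and $F(U)=C$. Conversely, every firmly quasi-nonexpansive mapping arises in this way from the rule $x\mapsto\Pi_U(x)$ with $\mu=-1$. Evaluating the rule and evaluating the mapping give the same information. Theorems 3.1 and 3.6 therefore yield the next statement.

**Theorem 4.2.** *Let $C$ and $Q$ be given by separation rules, and let (4.2) be consistent. If both sets have interior points, then (1.3), with $M=H_1$, $N=H_2$ and the parameters of Theorem 3.1, converges strongly to the minimum-norm solution.*

*In general, the worst case over all translates, rules and operators requires exactly $\max\{\rho(C),\rho(Q)\}$ runs if this is finite, and has no countable bound otherwise.*

For example, no countable bound exists when $C$ is defined by an unknown pointwise lower bound in $L^2(0,1)$.

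**(c) Equilibrium problem**

Let $C\subset H_1$ be closed and convex, and let $f:C\times H_1\to\mathbb R$ be convex and continuous in its second variable. Suppose that the set of dual equilibria

$$E=\{x\in C:f(u,x)\le0\ \ \forall u\in C\}$$

is nonempty. For $x\in C\setminus E$, take any $u\in C$ with $f(u,x)>0$ and any subgradient $w$ of $f(u,\cdot)$ at $x$. The half-space

$$\{z:f(u,x)+\langle w,z-x\rangle\le0\}$$

contains $E$ but not $x$. For $x\notin C$, use the half-space $\{z:\langle x-P_Cx,z-P_Cx\rangle\le0\}$.

This is a separation rule for $E$. So Theorem 3.2 finds the minimum-norm solution of any consistent split equality problem between two such sets. It uses no resolvents and no monotonicity, and the violated inequality may be chosen arbitrarily.
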